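# A Short Proof of the Excess Risk Bound for the SALSA via the Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

SALSA, due to Kandasamy and Yu, is kernel ridge regression with a sum of kernels on small groups of coordinates. Their main theorem bounds its excess risk by a bias term, a variance term and a remainder. We prove a bound under the same hypotheses, for every sample size and regularisation level, with smaller bias and variance terms. The proof uses one Gram matrix, one quadratic inequality and scalar Jensen. It needs no covariance operators, concentration inequalities or operator convexity. Above an explicit regularisation threshold it gives the published inequality with its remainder deleted. Our remainder differs from the published one, and it must: we show that the published inequality can fail a constant factor below the threshold. Under an orthogonality condition that the original proof uses without stating it, a second short argument recovers the published remainder at every regularisation level, with one necessary change of a factor.

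## 1 Introduction

Suppose we observe $n$ independent copies of $(X,Y)\in\mathbb R^D\times\mathbb R$ and wish to estimate $f_*(x)=\mathbb E[Y\mid X=x]$. An additive model of order $d$ writes $f_*$ as a sum of $M=\binom Dd$ functions of $d$ coordinates each. Kandasamy and Yu [1] fit this model by penalised least squares and call the estimator SALSA. Their main theorem, the first in their Section 3.2, states that its expected excess risk $\mathcal E$ satisfies

$$
\mathcal E\le M\Big(20\lambda B^2+\frac{12\sigma^2\gamma}{n}+\chi(k)\Big).\tag{1}
$$

Here $\lambda$ is the penalty level, $B$ is the norm of $f_*$, $\sigma^2$ bounds the noise variance, $\gamma$ is the sum of the components' effective dimensions, and $\chi(k)$ is a remainder. Their proof truncates each eigenexpansion, controls the tails, and applies a matrix moment inequality to what is left.

This note makes **two points**. First, the bias and variance terms both come from one elementary inequality for a Gram matrix, in which the additive structure costs nothing. Second, the printed remainder needs correcting when $\lambda$ is small. Our contributions are as follows.

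1. Under the hypotheses of [1], we prove $\mathcal E\le\lambda B^2+2\sigma^2\gamma/n+\tilde\chi$ for all $n$ and $\lambda$, with an explicit remainder $\tilde\chi$. Above a threshold $\lambda_0$ this gives (1) without $\chi(k)$ and without the factor $M$ (Theorem 3). Appendix A contains the whole proof.
2. We deduce the convergence rates of [1], with a better dependence on $D$ (Theorem 4).
3. We show that (1) can fail at a constant multiple of $\lambda_0$ (Proposition 5). For orthogonal components we recover the published remainder for all $\lambda$, with one factor corrected (Proposition 6).

Thus we do not prove (1) verbatim for every $\lambda$, because that statement is false. We prove it verbatim for $\lambda\ge\lambda_0$, a range that is optimal up to a constant, and in corrected form for every $\lambda$.

### Related Work

The proof in [1] adapts that of Zhang, Duchi and Wainwright [2]. Like [3, 4], it compares empirical and population covariances by concentration.

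The closest work, and the simplest earlier proof of this type of bound that we know, is by Mourtada and Rosasco [5]. For features of norm at most $\kappa$, they combine exchangeability, the Sherman–Morrison identity and operator convexity of the inverse. We take from them the plan of treating the test point as one more design point, at a price of $1+\kappa^2/(n\lambda)$. Reaching (1) from their theorem also requires its Hilbert space version and subadditivity of the effective dimension. The result then depends on $\kappa$, which the moment assumption of [1] does not control.

Our proof drops several of these steps. The single inequality (6) below replaces both of their uses of operator concavity, and it also replaces subadditivity. All matrices are finite, and the moment assumption is handled by a two-case split. Their bias term is a regularised approximation error, which can be smaller than $\lambda B^2$. We do not recover that refinement, and (1) does not contain it.

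Other leave-one-out analyses include [6, 7, 8]. The recent bound [8, Theorem 5] allows misspecification, but its noise term does not involve the effective dimension. Several ingredients below are classical: the leave-one-out formula and the fixed-design bias bound for smoothers [9], and the control of pointwise error by the Gaussian process posterior variance [10]. Our trace estimate is the resolvent analogue of the log-determinant estimate of Seeger, Kakade and Foster [11].

## 2 Preliminaries

We use the setting of [1]. The data $(X_i,Y_i)_{i=1}^n$ are i.i.d., and $X$ lies in a compact subset of $\mathbb R^D$. Write $\|\cdot\|_q$ for $L^q$ norms and $|\cdot|$ for the Euclidean norm. With $\mathcal R(f)=\mathbb E(Y-f(X))^2$, the expected excess risk of $\hat f$ is

$$
\mathcal E=\mathbb E\,\mathcal R(\hat f)-\mathcal R(f_*)=\mathbb E\|\hat f-f_*\|_2^2 .
$$

For $j=1,\dots,M$, let $k^{(j)}$ be a continuous positive semidefinite kernel on the $j$th group of coordinates, with reproducing kernel Hilbert space (RKHS) $\mathcal H_j$. We view all functions as functions of the full vector $x$. SALSA returns $\hat f=\sum_j\hat f^{(j)}$, where the $\hat f^{(j)}\in\mathcal H_j$ minimise

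$$
\lambda\sum_j\|f^{(j)}\|_{\mathcal H_j}^2+\frac1n\sum_{i=1}^n\Big(Y_i-\sum_jf^{(j)}(X_i)\Big)^2 .
$$

Stationarity gives $\hat f^{(j)}=\sum_ic_ik^{(j)}(\cdot,X_i)$ with $n\lambda c_i=Y_i-\hat f(X_i)$. Put $k=\sum_jk^{(j)}$ and $K_n=(k(X_i,X_l))_{i,l=1}^n$. Summing over $j$ gives

$$
\hat f=\sum_{i=1}^nc_i\,k(\cdot,X_i),\qquad c=(K_n+n\lambda I)^{-1}(Y_1,\dots,Y_n)^\top.\tag{2}
$$

Let $\mu^{(j)}_1\ge\mu^{(j)}_2\ge\cdots$ be the eigenvalues of $k^{(j)}$, and let $\phi^{(j)}_\ell$ be its orthonormal eigenfunctions. The index $\alpha$ runs over the pairs $(j,\ell)$ with $\mu^{(j)}_\ell>0$. Applying Mercer's theorem to each component gives, on the support of $X$,

$$
k(x,x')=\sum_\alpha\mu_\alpha\phi_\alpha(x)\phi_\alpha(x'),\qquad \mathbb E\,\phi_\alpha(X)^2=1.\tag{3}
$$

Eigenfunctions of different components need not be orthogonal. Finally, set

$$
\gamma=\sum_\alpha\frac{\mu_\alpha}{\mu_\alpha+\lambda},\qquad
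\Psi=\sum_\alpha\mu_\alpha,\qquad
\kappa^2=\sup_xk(x,x).
$$

## 3 The Excess Risk of SALSA

### 3.1 The Published Bound

The following assumptions are those of [1].

**Assumption 1.** $f_*=\sum_jf_*^{(j)}$ with $f_*^{(j)}\in\mathcal H_j$.

We take the decomposition that minimises $B^2=\sum_j\|f_*^{(j)}\|^2_{\mathcal H_j}$.

**Assumption 2.** There are $q\ge2$ and $\rho<\infty$ with $\|\phi^{(j)}_\ell\|_{2q}\le\rho$ for all $j,\ell$.

The remainder in (1), defined in Appendix A of [1], is

$$
\chi(k)=\inf_{t\in\mathbb N}\bigg\{\Big(\frac{2\sigma^2}{\lambda}+4B^2+1\Big)\Big(\frac{CM\,b(n,t,q)\rho^2\gamma}{\sqrt n}\Big)^q\|f_*\|_2^2+T_t\bigg\}.\tag{4}
$$

Here $C$ is a numerical constant, as in [2], and

$$
b(n,t,q)=\max\big\{\sqrt{q\vee\log t},\ (q\vee\log t)\,n^{1/q-1/2}\big\}.
$$

The term $T_t$ collects multiples of the eigenvalues $\mu^{(j)}_\ell$ with $\ell>t$. We need only that $T_t\ge0$, and that $T_t=0$ when every component has rank at most $t$.

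### 3.2 Theoretical Analysis

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathbb E[(Y-f_*(X))^2\mid X]\le\sigma^2$. For all $n\ge1$ and $\lambda>0$,*

$$
\mathcal E\le\lambda B^2+\frac{2\sigma^2\gamma}{n}+\tilde\chi,
$$

*where*

$$
\tilde\chi=\max\Big\{B^2,\frac{\sigma^2}{n\lambda}\Big\}\,\mathbb E\big[k(X,X)\mathbf 1\{k(X,X)>n\lambda\}\big]
\le\max\{n\lambda B^2,\sigma^2\}\Big(\frac{\rho^2\Psi}{n\lambda}\Big)^q .
$$

*If $\lambda\ge\lambda_0:=\min\{\kappa^2,\ \rho^2\Psi n^{1/q}\}/n$, then*

$$
\mathcal E\le2\lambda B^2+\frac{4\sigma^2\gamma}{n},
$$

*and in particular (1) holds.*

The proof is in Appendix A. It adds the test point to the design and writes the prediction error in terms of that point's residual and leverage. By symmetry, these can be replaced by their averages over all $n+1$ points.

The two eigendecays studied in [1] now give the following rates, proved in Appendix B.

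**Theorem 4.** *Assume the conditions of Theorem 3.*

- *If $\mu^{(j)}_\ell\le c\,\ell^{-2s/d}$ with $2s>d$, then $\lambda=n^{-2s/(2s+d)}+\kappa^2/n$ gives*
$$\mathcal E=O\big((B^2+\sigma^2M)\,n^{-2s/(2s+d)}+\kappa^2B^2/n\big).$$
- *If $\mu^{(j)}_\ell\le c\,\tilde\pi^de^{-c'\ell^2}$, then $\lambda=(1+\kappa^2)/n$ gives*
$$\mathcal E=O\big(\big[(1+\kappa^2)B^2+\sigma^2M\sqrt{d+\log n}\,\big]/n\big).$$

*The implied constants depend only on $(c,s,d)$ and on $(c,c',\tilde\pi)$, respectively.*

If the components have uniformly bounded norms and kernels, then $B^2$ and $\kappa^2$ are $O(D^d)$. The first rate is then $O(D^dn^{-2s/(2s+d)}+D^{2d}/n)$, compared with $O(D^{2d}n^{-2s/(2s+d)})$ in [1]. Up to logarithms, the second is $O(D^{2d}/n)$, compared with $O(D^{2d}\tilde\pi^d/n)$.

### 3.3 Small Regularisation

The next result explains why Theorem 3 does not use the remainder (4). It is proved in Appendix C.

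**Proposition 5.** *Fix any $q\ge2$ and any value of $C$.*

*(a) For every large $n$ there is a noiseless problem satisfying Assumptions 1 and 2, with $M=2$, $\rho=5$, $B^2\le2$ and $\lambda_0=2n^{1/q-1}$, for which (1) fails at every $\lambda\le\lambda_0/200$. This remains so if $\|f_*\|_2^2$ in (4) is replaced by any fixed constant.*

*(b) Inequality (1) can also fail with $M=1$ and $f_*=0$.*

The two failures have different causes. For (a), the concentration lemma in Appendix A.2 of [1] stacks the eigenfunctions of all components into a vector $\pi_i$ and uses $\mathbb E[\pi_i\pi_i^\top]=I$. This requires orthogonality across components, which the assumptions do not give. It can fail when coordinates are dependent or when groups overlap. For (b), the factor $\|f_*\|_2^2$ in (4) removes the noise contribution when $f_*=0$. The variance calculation in [1] does not produce this factor.

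Once both points are repaired, the published remainder is valid for every $\lambda$.

**Proposition 6.** *In addition to the conditions of Theorem 3, suppose the whole family $(\phi_\alpha)$ is orthonormal. Let $\bar\mu=\max_\alpha\mu_\alpha$. For all $n\ge1$ and $\lambda>0$,*

$$
\mathcal E\le2\lambda B^2+\frac{2\sigma^2\gamma}{n}+\bar\mu\Big(B^2+\frac{\sigma^2}{4\lambda}\Big)\Big(\frac{4\sqrt q\,\rho^2\gamma}{\sqrt n}\Big)^q .
$$

Since $b(n,t,q)\ge\sqrt q$, this implies (1) with $C=4$, with $T_t$ deleted, and with $\bar\mu$ in place of $\|f_*\|_2^2$. It implies (1) verbatim whenever $\|f_*\|_2^2\ge\bar\mu/4$. The proof, in Appendix D, needs no truncation and only a scalar moment inequality. Theorems 3 and 4 do not depend on it.

## 4 Conclusion

The risk bound for SALSA follows from the symmetry of a Gram matrix and one quadratic inequality. The argument treats eigenfunctions one at a time, so it is unaffected by overlapping groups or dependent coordinates. It gives the published inequality, with smaller constants and no remainder, down to a threshold that is optimal up to a constant. We have not addressed the separate theorem of [1] on the agnostic setting.

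# Appendix

## A Proof of Theorem 3: Convergence of SALSA

### A.1 Set up

Let $X_0$ be a copy of $X$ independent of the data, so that $\mathcal E=\mathbb E(f_*(X_0)-\hat f(X_0))^2$. Index vectors and matrices by $0,\dots,n$, and put

$$
a=n\lambda,\qquad K=(k(X_i,X_l))_{i,l},\qquad A=K+aI,\qquad F=(f_*(X_i))_i,\qquad u_\alpha=\sqrt{\mu_\alpha}\,(\phi_\alpha(X_i))_i .
$$

Almost surely,

$$
K=\sum_\alpha u_\alpha u_\alpha^\top,\qquad FF^\top\preceq B^2K.\tag{5}
$$

The first relation is (3). The second is Cauchy–Schwarz applied to $z^\top F=\sum_j\langle f_*^{(j)},\sum_iz_ik^{(j)}(\cdot,X_i)\rangle_{\mathcal H_j}$.

Define the hat matrix $H=A^{-1}K=I-aA^{-1}$ and the residual $r=(I-H)F$. The points $X_0,\dots,X_n$ are exchangeable, so $\mathbb E\,r_i^2$ and $\mathbb E\,H_{ii}$ do not depend on $i$.

### A.2 Bias and Variance

Suppose $uu^\top\preceq K$, and set $v=A^{-1}u$ and $t=u^\top v$. Then

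$$
t=v^\top Av\ \ge\ t^2+a|v|^2.\tag{6}
$$

**Bias.** Take $u=F/B$; if $B=0$ then $r=0$. By (6), $a|v|^2\le t-t^2\le\frac14$. Since $r=aBv$,

$$
\mathbb E\,r_0^2=\frac{\mathbb E|r|^2}{n+1}\le\frac{aB^2}{4(n+1)}\le\frac{\lambda B^2}{4}.\tag{7}
$$

**Variance.** Take $u=u_\alpha$. Since $t\le|u||v|$, (6) gives $t\le|u|^2/(|u|^2+a)$. Now $\operatorname{tr}H=\sum_\alpha u_\alpha^\top A^{-1}u_\alpha$ and $\mathbb E|u_\alpha|^2=(n+1)\mu_\alpha$. By concavity of $x\mapsto x/(x+a)$,

$$
\mathbb E\,H_{00}=\frac{\mathbb E\operatorname{tr}H}{n+1}\le\sum_\alpha\frac{\mu_\alpha}{(n+1)\mu_\alpha+n\lambda}\le\frac\gamma n.\tag{8}
$$

### A.3 The Error at the Test Point

By (2), $\hat f(X_0)=\sum_{i\ge1}w_iY_i$, where $w=(K_n+aI)^{-1}g$ and $g=(K_{i0})_{i\ge1}$. Put $z=(1,-w)$. Given $X_0,\dots,X_n$, the errors $Y_i-f_*(X_i)$ are independent and centred, so

$$
\mathcal E\le\mathbb E\,Q,\qquad Q=(z^\top F)^2+\sigma^2|w|^2 .
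$$

The definition of $w$ says that $(Az)_i=0$ for $i\ge1$. Hence, with $e_0$ the zeroth coordinate vector,

$$
Az=a(1+p)\,e_0,\qquad\text{where}\quad ap=K_{00}-g^\top w\le K_{00}.
$$

Multiplying this equation by $z^\top$ gives

$$
z^\top Kz+a|w|^2=ap.\tag{9}
$$

Multiplying it by $A^{-1}$ gives $z=(1+p)(I-H)e_0$. Taking inner products with $F$ and with $e_0$, we get

$$
z^\top F=(1+p)\,r_0,\qquad p=(1+p)H_{00}.\tag{10}
$$

There are two cases.

- If $K_{00}\le a$, then (9) gives $|w|^2\le p\le1$. By (10), $Q\le4r_0^2+2\sigma^2H_{00}$.
- If $K_{00}>a$, then (5) and (9) give $Q\le B^2z^\top Kz+\sigma^2|w|^2\le\max\{B^2,\sigma^2/a\}\,K_{00}$.

Taking expectations and using (7) and (8) proves $\mathcal E\le\lambda B^2+2\sigma^2\gamma/n+\tilde\chi$.

### A.4 The Remainder

Let $\tau=\mathbb E[K_{00}\mathbf 1\{K_{00}>a\}]$. By (3), Assumption 2 and Minkowski's inequality, $\|K_{00}\|_q\le\rho^2\Psi$. Therefore $\tau\le a(\rho^2\Psi/a)^q$, which is the stated bound on $\tilde\chi$.

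Now let $\lambda\ge\lambda_0$. Either $a\ge\kappa^2$ and $\tau=0$, or $a\ge\rho^2\Psi n^{1/q}$ and $\tau\le a/n=\lambda$. Also $\tau\le\mathbb E K_{00}=\Psi$. Since every $\mu_\alpha\le\Psi$,

$$
\tau\le\min\{\lambda,\Psi\}\le\frac{2\lambda\Psi}{\Psi+\lambda}\le2\lambda\gamma .
$$

Thus $\tilde\chi\le B^2\tau+\sigma^2\tau/(n\lambda)\le\lambda B^2+2\sigma^2\gamma/n$. ∎

## B Proof of Theorem 4: Rates for Two Eigendecays

In both cases $n\lambda\ge\kappa^2$, so $\tilde\chi=0$. It remains to bound $\gamma$, using $\mu/(\mu+\lambda)\le\min\{1,\mu/\lambda\}$.

**Polynomial decay.** Since $\lambda\ge n^{-2s/(2s+d)}$,

$$
\frac\gamma M\le\int_0^\infty\min\Big\{1,\frac c\lambda x^{-2s/d}\Big\}\,dx=\frac{2s}{2s-d}\Big(\frac c\lambda\Big)^{d/(2s)}=O\big(n^{d/(2s+d)}\big).
$$

**Exponential decay.** Let $L=\max\{0,\log(c\tilde\pi^dn)\}$. Since $\lambda\ge1/n$,

$$
\frac\gamma M\le\int_0^\infty\min\{1,e^{L-c'x^2}\}\,dx\le\sqrt{\frac L{c'}}+\sqrt{\frac{\pi}{4c'}}=O\big(\sqrt{d+\log n}\big).
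$$

Substituting into Theorem 3 gives both rates. ∎

## C Proof of Proposition 5: Counterexamples

**Part (a).** We use the standard device of placing the signal on a point that the sample often misses. Let $D=2$, $d=1$ and $n\ge2$. Let $X=(U,U)$ with $U$ uniform on $\{1,\dots,n\}$. Put $h=n^{1/(2q)}$ and define

$$
\phi_\pm(1)=\pm h,\qquad\phi_\pm(x)=\sqrt{\frac{n-h^2}{n-1}}\le1\quad(x\ge2).
$$

Then $\mathbb E\phi_\pm^2=1$ and $\mathbb E|\phi_\pm|^{2q}\le2$. Take

$$
k^{(1)}(x,x')=\phi_+(x_1)\phi_+(x_1'),\qquad k^{(2)}(x,x')=\phi_-(x_2)\phi_-(x_2'),\qquad f_*(x)=\phi_+(x_1)-\phi_-(x_2),
$$

and $Y=f_*(X)$. Thus $\sigma=0$, $B^2\le2$, $\Psi=2$, $\gamma\le2$ and $\kappa^2=2h^2$.

Assumption 2 holds with $\rho=5$, even for complete eigenbases. To see this, start from the orthonormal basis consisting of $1$ and $\sqrt2\cos(\pi m(x-\frac12)/n)$ for $1\le m<n$. For $\phi\in\{\phi_+,\phi_-\}$, choose the sign in $v=1\pm\phi$ so that $\|v\|_2^2\ge2$. The reflection $\psi\mapsto\psi-2\langle\psi,v\rangle v/\|v\|_2^2$ sends $1$ to $\mp\phi$. It sends every basis function to one with $L^{2q}$ norm at most $\sqrt2+\sqrt2(1+2^{1/4})<5$. In particular $\lambda_0=2n^{1/q-1}$.

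We have $Y=2h\,\mathbf 1\{U=1\}$. With probability $(1-1/n)^n\ge\frac14$, all responses vanish and $\hat f=0$. Hence, for every $\lambda$,

$$
\mathcal E\ge\tfrac14\|f_*\|_2^2=n^{1/q-1}.
$$

Take $t=1$ in (4). Then $T_1=0$ and $b(n,1,q)\le q$, so

$$
\chi(k)\le9\,(100Cq/\sqrt n)^q\,\|f_*\|_2^2=O(n^{-q/2})=o(n^{1/q-1}),
$$

uniformly in $\lambda$. The same holds with a fixed constant in place of $\|f_*\|_2^2\le4$. For $\lambda\le\lambda_0/200$, the right side of (1) is at most $80\lambda+2\chi(k)\le(0.8+o(1))\,n^{1/q-1}$. This is less than $\mathcal E$ for large $n$.

**Part (b).** Let $M=n=1$ and $\lambda<1/96$. Let $X$ be uniform on two points, where $\phi$ takes the values $\sqrt\lambda$ and $\sqrt{2-\lambda}$. Put $k(x,x')=\phi(x)\phi(x')$, so that Assumption 2 holds with $\rho=\sqrt2$. Let $Y$ be a uniform sign independent of $X$. Then $f_*=0$, $\sigma=1$ and $\chi(k)=0$, so the right side of (1) is at most $12$. But (2) gives

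$$
\mathcal E=\mathbb E\,\frac{\phi(X_1)^2}{(\phi(X_1)^2+\lambda)^2}\ge\frac1{8\lambda}>12 .
$$

∎

## D Proof of Proposition 6: Orthogonal Components

This is the standard covariance comparison [3, 4], carried out in Hilbert–Schmidt norm. Let $\xi(x)=(\sqrt{\mu_\alpha}\phi_\alpha(x))_\alpha\in\ell^2$. Expanding each $f_*^{(j)}$ in its eigenbasis gives $f_*=\langle\theta,\xi\rangle$ almost surely, with $|\theta|\le B$. By orthonormality, $\Sigma=\mathbb E\,\xi(X)\otimes\xi(X)=\operatorname{diag}(\mu_\alpha)$.

Put $\hat\Sigma=\frac1n\sum_i\xi(X_i)\otimes\xi(X_i)$ and $G=(\hat\Sigma+\lambda)^{-1}$. Formula (2) is equivalent to $\hat f=\langle\hat\theta,\xi\rangle$, where

$$
\hat\theta-\theta=-\lambda G\theta+\frac1n\sum_i(Y_i-f_*(X_i))\,G\xi(X_i).
$$

Given the design, the expected excess risk is therefore at most

$$
W=\lambda^2\langle G\theta,\Sigma G\theta\rangle+\frac{\sigma^2}{n}\operatorname{tr}(\Sigma\,G\hat\Sigma G).
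$$

We have $\|\lambda G\|\le1$, and $G\hat\Sigma G$ has rank at most $n$ and norm at most $1/(4\lambda)$. So $W\le\bar\mu(B^2+\sigma^2/(4\lambda))$ always.

Let $\delta$ be the Hilbert–Schmidt norm of $(\Sigma+\lambda)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda)^{-1/2}$. If $\delta\le\frac12$, then $\Sigma+\lambda\preceq2G^{-1}$. This gives $G\Sigma G\preceq2G$ and $G\hat\Sigma G\preceq G\preceq2(\Sigma+\lambda)^{-1}$, so $W\le2\lambda B^2+2\sigma^2\gamma/n$.

It remains to bound $\mathbb P(\delta>\frac12)$. With $\omega_\alpha=\mu_\alpha/(\mu_\alpha+\lambda)$,

$$
\delta^2=\sum_{\alpha,\beta}\omega_\alpha\omega_\beta\Big(\frac1n\sum_i\phi_\alpha(X_i)\phi_\beta(X_i)-\mathbb E\,\phi_\alpha\phi_\beta\Big)^2 .
$$

For i.i.d. real variables $Z_i$ and $q\ge2$, the Marcinkiewicz–Zygmund inequality gives

$$
\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|_q\le2\sqrt{q/n}\,\|Z_1\|_q .
$$

The factor $2$ comes from symmetrisation and $\sqrt q$ from Khintchine's inequality. Since $\|\phi_\alpha\phi_\beta\|_q\le\rho^2$, the triangle inequality in $L^{q/2}$ yields $\|\delta\|_q^2\le4q\rho^4\gamma^2/n$. By Markov's inequality,

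$$
\mathbb P\big(\delta>\tfrac12\big)\le\big(4\sqrt q\,\rho^2\gamma/\sqrt n\big)^q .
$$

Combining this with the two bounds on $W$ completes the proof. ∎
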